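# ON CONVEX COMBINATIONS OF FORWARD-BACKWARD OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex combination of resolvents is a resolvent. We ask whether a convex combination of forward-backward operators is a single forward-backward operator, and with which relative step $\theta=\mu/(2\nu)$. Here $\mu$ is the step size and $\nu$ is the modulus of inverse-strong monotonicity. In a real Hilbert space of dimension at least two, take $N\ge2$ operators with relative steps $\theta_m\in(0,1)$ and positive weights $\varphi_m$. We prove that the least relative step which always suffices is $\sum_m\varphi_m/(2-\theta_m)$, the value obtained with no backward step at all. It cannot be lowered even for projected gradient steps onto one polyhedron. In contrast, the affine forward-backward operators with relative step $\theta\in(0,1)$ form a convex set exactly when $\theta\ge2/3$. This follows from a characterization of these operators by one inequality, which fails for piecewise affine mappings.

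*2020 Mathematics Subject Classification.* 47H05, 47H09, 47A68, 47J25.

*Key words and phrases.* Averaged mapping; Forward-backward splitting; Monotone operator; Resolvent average; Scaled relative graph.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $P_C$ for the projection onto a nonempty closed convex set $C$, and $Res^B_\mu=(I+\mu B)^{-1}$ for the resolvent of a maximal monotone operator $B$.

Let $A:H\to H$ be $\nu$-inverse-strongly monotone and let $0<\mu\le2\nu$. The zeros of $A+B$ are the fixed points of the forward-backward operator $Res^B_\mu(I-\mu A)$. As $A$ and $B$ vary, the class of these operators depends only on the *relative step* $\theta=\mu/(2\nu)$. We denote this class by $\mathcal F_\theta$, and we let $\mathcal F_0$ be the class of resolvents.

Cho [4] studied a projection algorithm for finding a point that solves an equilibrium problem and is a common zero of $N$ sums $A_m+B_m$. The sums enter that algorithm only through the parallel step
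$$T=\sum_{m=1}^N\varphi_m\,Res^{B_m}_{\mu_m}(I-\mu_mA_m),\qquad 0<\mu_m<2\nu_m, \tag{1}$$
where the $\varphi_m$ are convex weights. For variational inequalities, every resolvent in (1) is the same projection $P_C$; see [4, Corollary 3.2].

If all the $A_m$ vanish, then $T$ is a single resolvent by Minty's theorem [9]. This fact underlies the resolvent average of Bartz, Bauschke, Moffat and Wang [1], and its version for proximal mappings goes back to Moreau [10]. It suggests the following question.

*Is there a forward-backward average? That is, what is the least $\tau$ such that (1) always belongs to $\mathcal F_\tau$? In particular, is $\mathcal F_\theta$ convex?*

The closest results give necessary conditions for membership in $\mathcal F_\theta$. Every member is $1/(2-\theta)$-averaged, by Ogura and Yamada [11]; see also [5, 7]. Huang, Ryu and Yin [8] proved that this constant is tight, and exact averagedness constants are studied further in [2, 14]. Since an averaged mapping is a pure forward step, (1) belongs to $\mathcal F_{\bar\tau}$ with $B=0$ and
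$$\bar\tau=\sum_{m=1}^N\frac{\varphi_m}{2-\theta_m},\qquad \theta_m=\frac{\mu_m}{2\nu_m}. \tag{2}$$
Tightness of the averagedness constant does not show that (2) is optimal, since the extremal examples are themselves in $\mathcal F_\theta$. A lower bound has to exclude every choice of the backward operator $B$.

A finer necessary condition for $T\in\mathcal F_\theta$ is that, for all $x,y\in H$,
$$\|Tx-Ty\|^2\le(1-\theta)\langle Tx-Ty,x-y\rangle+\theta\|Tx-Ty\|\,\|x-y\|. \tag{3}$$
This says that the scaled relative graph of $T$, in the sense of Ryu, Hannah and Yin [13], lies in the region $r\le\theta+(1-\theta)\cos\phi$. That region is the scaled relative graph of the whole class [8, Theorem 1]. To our knowledge, neither the question above nor the sufficiency of (3) has been studied.

We settle both for $\dim H\ge2$ and relative steps in $(0,1)$.

* For $N\ge2$ and positive weights, (2) is optimal, even for projected gradient steps onto one polyhedron with a common solution. A generic family, in the sense of Baire category, requires exactly this value.
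* Inequality (3) is sufficient for affine mappings. For every $\theta\in(0,1)$ it is insufficient for piecewise affine mappings, so $\mathcal F_\theta$ is not SRG-full in the terminology of [13].
* For convex combinations of affine members of $\mathcal F_\theta$, with arbitrary weights, the optimal relative step is $\theta$ if $\theta\ge2/3$, and $(2-\theta)^2/(8(1-\theta))>\theta$ otherwise.

Thus the resolvent average has no counterpart for small positive relative steps. For affine operators a counterpart reappears at $\mu=4\nu/3$.

Section 2 contains the definitions and five lemmas. The theorems are proved in Section 3, which ends with consequences for convexity and for variational inequalities.

## 2. Preliminaries

Linear and affine mappings are assumed continuous. We write $s_+=\max\{s,0\}$ and $(u\otimes u)x=\langle u,x\rangle u$.

A mapping $A$ is $\nu$-*inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y$. A mapping is *nonexpansive* if it is $1$-Lipschitz. For $\theta\in[0,1]$, a mapping $G:H\to H$ is $\theta$-*averaged* if $G=(1-\theta)I+\theta R$ with $R$ nonexpansive. In this case $a=I-G$ satisfies
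$$\|ax-ay\|^2\le2\theta\langle ax-ay,x-y\rangle,\qquad\forall x,y\in H, \tag{4}$$
and the converse holds when $\theta>0$. A mapping $J:H\to H$ is *firmly nonexpansive* if $\|Jx-Jy\|^2\le\langle Jx-Jy,x-y\rangle$ for all $x,y$. This holds if and only if $2J-I$ is nonexpansive, and if and only if $J=Res_1^B$ for some maximal monotone $B$. We also use the Kirszbraun–Valentine theorem: a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. For all these facts, see [3].

Absorbing $\mu$ into $A$ and $B$, we have, for $\theta\in[0,1]$,
$$\mathcal F_\theta=\{JG:\ J\text{ is firmly nonexpansive and }G\text{ is }\theta\text{-averaged}\}.$$
These classes increase with $\theta$, and $\mathcal F_1$ consists of all nonexpansive self-mappings of $H$.

**Lemma 2.1.** [5, 11] *Let $\theta_m\in(0,1)$ and $T_m\in\mathcal F_{\theta_m}$ for $1\le m\le N$. Let $\varphi_m>0$ with $\sum_m\varphi_m=1$. Then $T_m$ is $1/(2-\theta_m)$-averaged, and $\sum_m\varphi_mT_m$ is $\bar\tau$-averaged with $\bar\tau$ as in (2).*

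**Lemma 2.2.** *Let $\theta\in[0,1]$. A mapping $T:H\to H$ belongs to $\mathcal F_\theta$ if and only if there is a nonexpansive $R:H\to H$ such that*
$$\|Tx-Ty\|^2\le\langle Tx-Ty,(1-\theta)(x-y)+\theta(Rx-Ry)\rangle,\qquad\forall x,y\in H. \tag{5}$$
*Consequently:*

(a) *every member of $\mathcal F_\theta$ satisfies (3);*

(b) *if $T\in\mathcal F_\theta$ and $\varepsilon>0$, then $y\mapsto(T(\varepsilon y)-T0)/\varepsilon$ belongs to $\mathcal F_\theta$;*

(c) *$\mathcal F_\theta$ is closed under pointwise convergence in norm.*

*Proof.* Put $G=(1-\theta)I+\theta R$. If $T=JG$, then (5) follows from the firm nonexpansiveness of $J$. Conversely, (5) says that $\{(Tx,Gx-Tx):x\in H\}$ is a monotone set. Any maximal monotone extension $B$ of this set satisfies $T=Res^B_1G$.

Assertion (a) follows from the Cauchy–Schwarz inequality. For (b), use $y\mapsto R(\varepsilon y)/\varepsilon$. For (c), let $T_k\to T$ pointwise, with associated mappings $R_k$ normalized by $R_k0=0$. By Tychonoff's theorem, a subnet of $(R_k)$ converges weakly at every point to some $R$. Then $R$ is nonexpansive, and (5) passes to the limit. □

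For $x\in H$, put
$$L_\theta(x)=\{t\in H:\|t\|^2\le(1-\theta)\langle t,x\rangle+\theta\|t\|\|x\|\}.$$
Thus (3) means $Tx-Ty\in L_\theta(x-y)$.

**Lemma 2.3.** *Let $0\le\theta\le\tau\le1$ and $x,t\in H$.*

(a) *$L_\theta(x)\subset L_\tau(x)$. If $\|t\|\le(2\theta-1)\|x\|$, then $t\in L_\theta(x)$.*

(b) *Let $t\in\operatorname{conv}L_\theta(x)$. Then $(1-\theta)\langle t,x\rangle\ge-\theta^2\|x\|^2/4$. If also $\|t\|\ge\theta\|x\|/2$, then $t\in L_\theta(x)$.*

*Proof.* Assertion (a) follows from the Cauchy–Schwarz inequality. By completing the square, we see that every $t\in L_\theta(x)$ satisfies
$$\Big(\|t\|-\frac\theta2\|x\|\Big)_+^2\le(1-\theta)\langle t,x\rangle+\frac{\theta^2}4\|x\|^2 .$$
The left side is convex in $t$, so the inequality persists on the convex hull. This gives both parts of (b). □

The next lemma allows us to exclude all backward operators at once.

**Lemma 2.4.** *Let $S\in\mathcal F_\tau$, where $\tau\in[0,1]$, and suppose that $S=I$ on an open ball $O$. Then, whenever $Sx,Sy\in O$,*
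$$\|(I-S)x-(I-S)y\|^2\le2\tau\langle(I-S)x-(I-S)y,x-y\rangle .$$

*Proof.* Write $S=Res^B_1(I-a)$, where $a$ satisfies (4) with $\tau$ in place of $\theta$. For $x\in O$ we have $-ax\in Bx$. Monotonicity of $B$ gives $\langle ax-ay,x-y\rangle\le0$ on $O$. By (4), $a$ equals a constant $c$ on $O$.

Let $y\in O$ and $b\in By$. For small $s>0$, the point $y+s(b+c)$ lies in $O$, so $-c\in B(y+s(b+c))$. Monotonicity gives $-s\|b+c\|^2\ge0$. Hence $By=\{-c\}$ for every $y\in O$.

If $Sx\in O$, it follows that $x-ax-Sx=-c$. Thus $I-S=a-c$ on $S^{-1}(O)$, and (4) completes the proof. □

The last lemma replaces a choice made separately for each vector by one linear choice. The basis in its proof is the one used by Fuchs and Caves [6] in their variational formula for the fidelity of two positive matrices.

**Lemma 2.5.** *Let $T:H\to H$ be linear, and let $Q$ be a quadratic form with $Q(x)\le\|Tx\|\|x\|$ for all $x\in H$. Then there is a linear $R:H\to H$ with $\|R\|\le1$ and $Q(x)\le\langle Tx,Rx\rangle$ for all $x\in H$.*

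*Proof.* Let $\mathcal B$ be the set of linear operators of norm at most one. It is convex, and compact in the weak operator topology. Put $q_R(x)=\langle Tx,Rx\rangle-Q(x)$. We first claim that, for any $x_1,\dots,x_k\in H$,
$$\sum_{i=1}^kq_R(x_i)\ge0\quad\text{for some }R\in\mathcal B. \tag{6}$$

Let $E$ be the span of the $x_i$, which we may assume nonzero. On $E$, the operator $X=\sum_ix_i\otimes x_i$ is positive definite, and $Y=P_ET^*T|_E$ is positive semidefinite. Define
$$K=(XYX)^{1/2}X^{-1}:E\to E.$$
Then $K^*K=Y$, so $\|Kx\|=\|Tx\|$ on $E$. Hence the formulas $R(Kx)=Tx$ for $x\in E$ and $R=0$ on $(KE)^\perp$ define a member of $\mathcal B$.

The operator $X^{-1/2}KX^{1/2}=X^{-1/2}(XYX)^{1/2}X^{-1/2}$ is self-adjoint and positive semidefinite. Take an orthonormal eigenbasis $(u_j)$ of $E$, with eigenvalues $\lambda_j\ge0$, and put $v_j=X^{1/2}u_j$. Then
$$Kv_j=\lambda_jv_j,\qquad\|Tv_j\|=\lambda_j\|v_j\|,\qquad\sum_jv_j\otimes v_j=X.$$
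If $\lambda_j>0$, then $Rv_j=Tv_j/\lambda_j$. If $\lambda_j=0$, then $Tv_j=0$. In both cases $\langle Tv_j,Rv_j\rangle=\|Tv_j\|\|v_j\|$, so $q_R(v_j)\ge0$. Since $q_R$ is a quadratic form and $\sum_ix_i\otimes x_i=\sum_jv_j\otimes v_j$, we have $\sum_iq_R(x_i)=\sum_jq_R(v_j)$. This proves (6).

Next, the set $\{(q_R(x_1),\dots,q_R(x_k)):R\in\mathcal B\}$ is compact and convex. If it did not meet $\mathbb R^k_+$, strict separation would give $c_i\ge0$ with $\sum_ic_iq_R(x_i)<0$ for all $R\in\mathcal B$. This contradicts (6) for the vectors $\sqrt{c_i}\,x_i$. So the closed sets $\{R\in\mathcal B:q_R(x)\ge0\}$, $x\in H$, have the finite intersection property. By compactness they have a common point. □

## 3. Main results

**Theorem 3.1.** *Let $\dim H\ge2$ and $N\ge2$. Let $\theta_m\in(0,1)$ and $\varphi_m>0$ with $\sum_m\varphi_m=1$, and define $\bar\tau$ by (2). For $\tau\in[0,1]$,*
$$\sum_{m=1}^N\varphi_m\mathcal F_{\theta_m}\subset\mathcal F_\tau\iff\tau\ge\bar\tau .$$
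*More precisely, let $\tau<\bar\tau$. Then there are a polyhedron $C$ and convex functions $f_m$, with $1/(2\theta_m)$-inverse-strongly monotone gradients and a common minimizer $0\in C$, such that no member of $\mathcal F_\tau$ agrees with*
$$T=\sum_{m=1}^N\varphi_mP_C(I-\nabla f_m)$$
*on the ball $\{x:\|x\|\le2\}$.*

*Proof.* If $\tau\ge\bar\tau$, the inclusion follows from Lemma 2.1, with $J=I$. Let $\tau<\bar\tau$. We construct $T$ so that it is the identity on a ball $O$, and maps into $O$ a region on which it is not $\tau$-averaged.

*Step 1. The linear parts.* Nearly parallel projections are known to have nearly extremal averagedness constants; compare [2]. We choose their angles as follows. Fix orthonormal vectors $e_1,e_2$, and put $u(\omega)=\sin\omega\,e_1+\cos\omega\,e_2$ and $\alpha_m=1/(2-\theta_m)$. For small $\psi>0$, let
$$q=u(\psi),\qquad n_m=u(\alpha_m\psi),\qquad w_m=u(2\alpha_m\psi),$$
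$$M_m=(I-w_m\otimes w_m)(I-2\theta_m\,n_m\otimes n_m),\qquad M=\sum_m\varphi_mM_m.$$
Since $\langle n_m,w_m\rangle=\cos(\alpha_m\psi)$ and $(2-\theta_m)\alpha_m=1$, we have
$$\begin{aligned}
e_1-M_me_1&=2\theta_m\sin(\alpha_m\psi)\,n_m+(1-\theta_m)\sin(2\alpha_m\psi)\,w_m\\
&=\big(2\alpha_m\psi^2+O(\psi^4)\big)e_1+\big(2\alpha_m\psi+O(\psi^3)\big)e_2 .
\end{aligned}$$
Therefore
$$\|e_1-Me_1\|^2-2\tau\langle e_1-Me_1,e_1\rangle=4\bar\tau(\bar\tau-\tau)\psi^2+O(\psi^4).$$

The vectors $n_m,w_m$ form a basis of $\operatorname{span}\{e_1,e_2\}$. Write $q=\lambda_mn_m+h_mw_m$. As $\psi\to0$,
$$\lambda_m=\frac{\sin((2\alpha_m-1)\psi)}{\sin(\alpha_m\psi)}\to\theta_m,\qquad h_m=\frac{\sin((1-\alpha_m)\psi)}{\sin(\alpha_m\psi)}\to1-\theta_m,$$
and $\langle n_m,q\rangle\to1$. So we can fix $\psi$ such that
$$\|e_1-Me_1\|^2>2\tau\langle e_1-Me_1,e_1\rangle \tag{7}$$
and
$$h_m>0,\qquad0<\lambda_m<2\theta_m\langle n_m,q\rangle,\qquad1\le m\le N. \tag{8}$$
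These inequalities are strict. We move the $w_m$ slightly along the unit circle of $\operatorname{span}\{e_1,e_2\}$ so that they become pairwise distinct, and we redefine $M_m$, $M$, $\lambda_m$ and $h_m$ accordingly. For a small enough move, (7) and (8) still hold.

*Step 2. The operators.* Put $\beta_m=\langle n_m,q\rangle-\lambda_m/(2\theta_m)$, which lies in $(0,1)$ by (8). Choose $0<\delta<\min_m\min\{h_m,\beta_m\}$, and define
$$C=\{x:\langle w_m,x\rangle\le\delta,\ 1\le m\le N\},\qquad f_m(x)=\theta_m\big(\langle n_m,x\rangle-\beta_m\big)_+^2 .$$
With $D_m=\{x:\langle n_m,x\rangle\le\beta_m\}$, we have
$$G_m:=I-\nabla f_m=(1-\theta_m)I+\theta_m(2P_{D_m}-I).$$
Hence $\nabla f_m$ is $1/(2\theta_m)$-inverse-strongly monotone, and $P_CG_m\in\mathcal F_{\theta_m}$. The ball $O=\{x:\|x\|<\delta\}$ lies in $C$ and in every $D_m$. So $0$ minimizes each $f_m$, and $T=I$ on $O$.

Since $\langle n_m,q\rangle>\beta_m$, the mapping $G_m$ is affine near $q$, with linear part $I-2\theta_mn_m\otimes n_m$. Moreover,
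$$G_mq=q-\lambda_mn_m=h_mw_m .$$
The projection of $h_mw_m$ onto the half-space $\{x:\langle w_m,x\rangle\le\delta\}$ is $\delta w_m$. This point satisfies the other constraints of $C$ strictly, because $\langle w_l,w_m\rangle<1$ for $l\ne m$. Thus $P_C$ agrees with that half-space projection near $h_mw_m$.

It follows that $T$ is affine near $q$ with linear part $M$, and that $Tq=\delta\sum_m\varphi_mw_m$. The $w_m$ are distinct unit vectors and $N\ge2$, so $\|Tq\|<\delta$. That is, $Tq\in O$.

*Step 3. The contradiction.* Suppose that $S\in\mathcal F_\tau$ agrees with $T$ on the ball of radius $2$. Then $S=I$ on $O$. For small $s>0$, both $Sq$ and $S(q+se_1)=Sq+sMe_1$ lie in $O$. Lemma 2.4, applied to $q+se_1$ and $q$, contradicts (7). □

The worst case is also the typical one. Give each $\mathcal F_\theta$ the topology of uniform convergence on bounded sets. By Lemma 2.2(c), it is closed in the space of nonexpansive self-mappings of $H$, so it is completely metrizable. The next proof starts with the usual approximation by strict contractions; see, e.g., [12].

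**Theorem 3.2.** *Under the assumptions of Theorem 3.1, there is a dense $G_\delta$ subset of $\mathcal F_{\theta_1}\times\dots\times\mathcal F_{\theta_N}$ on which $\sum_m\varphi_mT_m\notin\mathcal F_\tau$ for every $\tau\in[0,\bar\tau)$.*

*Proof.* For $\tau<\bar\tau$, let $Z_\tau$ be the set of families with $\sum_m\varphi_mT_m\in\mathcal F_\tau$. These sets are closed by Lemma 2.2(c), and they increase with $\tau$. By Baire's theorem, it suffices to show that each has empty interior.

We use the following local modification. Let $R$ be $\rho$-Lipschitz with $\rho<1$, let $R^0$ be nonexpansive with $R^00=0$, and let $c\in H$ and $\varepsilon>0$. Define
$$R^\varepsilon(c+\varepsilon y)=Rc+\varepsilon R^0y\quad(\|y\|\le2),\qquad R^\varepsilon x=Rx\quad\Big(\|x-c\|\ge\frac{4\varepsilon}{1-\rho}\Big).$$
For such $x$ and $y$,
$$\|Rx-Rc-\varepsilon R^0y\|\le\rho\|x-c\|+2\varepsilon\le\|x-c\|-2\varepsilon\le\|x-c-\varepsilon y\|.$$
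So $R^\varepsilon$ is nonexpansive on its domain and extends nonexpansively to $H$. As $R^\varepsilon c=Rc$, the extension satisfies $\sup_x\|R^\varepsilon x-Rx\|\le8\varepsilon/(1-\rho)$.

Now let $T_m=J_mG_m$, where $G_m=(1-\theta_m)I+\theta_mR_m$ and $J_m=(I+W_m)/2$, with $R_m,W_m$ nonexpansive. Multiplying $R_m$ and $W_m$ by $\rho\uparrow1$ shows that the families for which they are strict contractions are dense. Take such a family, and take $C,D_m,f_m$ from the proof of Theorem 3.1.

Modify $R_m$ at $c=0$ with $R^0=2P_{D_m}-I$. Modify $W_m$ at $c=G_m0$ with $R^0=2P_C-I$. The resulting $T^\varepsilon_m\in\mathcal F_{\theta_m}$ converge uniformly to $T_m$ as $\varepsilon\to0$. Since $I-\nabla f_m$ maps the ball of radius $2$ into itself,
$$T_m^\varepsilon(\varepsilon y)=T_m0+\varepsilon P_C(I-\nabla f_m)y,\qquad\|y\|\le2 .$$
By Lemma 2.2(b) and Theorem 3.1, $(T_1^\varepsilon,\dots,T_N^\varepsilon)\notin Z_\tau$. □

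We turn to the sufficiency of (3).

**Theorem 3.3.** (a) *Let $\theta\in[0,1]$. An affine mapping $T:H\to H$ belongs to $\mathcal F_\theta$ if and only if it satisfies (3). In that case $T=JG$, where $G$ is linear and $\theta$-averaged, and $J$ is affine and firmly nonexpansive.*

(b) *Let $\dim H\ge2$ and $\theta\in(0,1)$. There is a continuous mapping with three affine pieces which satisfies (3) but does not belong to $\mathcal F_\theta$.*

*Proof.* (a) Necessity is Lemma 2.2(a). Suppose that (3) holds, and let $U$ be the linear part of $T$. If $\theta>0$, apply Lemma 2.5 to $U$ and
$$Q(x)=\theta^{-1}\big(\|Ux\|^2-(1-\theta)\langle Ux,x\rangle\big),$$
and put $G=(1-\theta)I+\theta R$. If $\theta=0$, put $G=I$. In both cases $\|Ux\|^2\le\langle Ux,Gx\rangle$, that is, $\|2Ux-Gx\|\le\|Gx\|$.

Hence $W(Gx)=2Ux-Gx$ defines a linear nonexpansive mapping on the range of $G$. Extend it by continuity to the closure of this range, and by zero on the orthogonal complement. Then $J=(I+W)/2+T0$ is firmly nonexpansive, and $T=JG$.

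(b) *Step 1. Three linear members of $\mathcal F_\theta$.* Put $\eta=1-\theta$, and let $E$ be spanned by orthonormal vectors $e_1,e_2$. For $\kappa\in(0,1)$ and small $|s|$, set
$$n=se_1+\sqrt{1-s^2}\,e_2,\qquad p=\kappa se_1+\sqrt{1-\kappa^2s^2}\,e_2,$$
$$r=\theta+\eta\langle p,n\rangle,\qquad c=c(\kappa,s)=\frac{r(\eta+\theta\kappa)}{2r-\theta-\eta\kappa}.$$
Define linear mappings $M$ and $V$, both equal to $I$ on $E^\perp$, by
$$Me_1=ce_1,\quad Mp=rn,\qquad Ve_1=\kappa e_1,\quad Vp=n .$$
For $y=ae_1+bp+y'$ with $y'\in E^\perp$, expansion gives
$$\|y\|^2-\|Vy\|^2=(1-\kappa^2)a^2,\qquad\langle My,\eta y+\theta Vy-My\rangle=c(\eta+\theta\kappa-c)a^2 .$$
In the second identity, the coefficient of $b^2$ vanishes by the definition of $r$, and that of $ab$ vanishes by the definition of $c$. For small $|s|$ we have $r>\theta+\eta\kappa$, so $0<c<\eta+\theta\kappa$. By Lemma 2.2, $M\in\mathcal F_\theta$.

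At $s=0$ we have $r=1$. The function $c(\cdot,0)$ has positive derivative and tends to $1$ as $\kappa\uparrow1$. Fix $\kappa_0$ with $c_0:=c(\kappa_0,0)>1/2$. The implicit function theorem gives a continuous function $\kappa(s)$ near $0$ with $\kappa(0)=\kappa_0$ and $c(\kappa(s),s)=c_0$.

For small $s>0$ we have $r<1$, so $c(\kappa_0,s)>c_0$ and hence $\kappa(s)\ne\kappa_0$. By continuity at $0$, there are arbitrarily small $s_1,s_2>0$ with $\kappa(s_1)\ne\kappa(s_2)$. Put $s_0=0$, and write $\kappa_i,n_i,p_i,r_i,M_i$ for the objects corresponding to $(\kappa(s_i),s_i)$, $i=0,1,2$.

The three mappings $M_i$ agree on $e_2^\perp$. The mapping $M_0$ multiplies $e_1$ by $c_0$ and fixes $e_1^\perp$. Taking $s_1,s_2$ small enough, we therefore have $\langle M_iy,y\rangle\ge\|y\|^2/2$ for all $i$ and $y$.

*Step 2. Gluing.* Let $i(v)$ equal $0$, $1$, $2$ on $(-\infty,0)$, $[0,1)$, $[1,\infty)$, respectively. For $z\perp e_2$ and $v\in\mathbb R$, define
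$$T(z+ve_2)=M_0z+\int_0^vM_{i(\xi)}e_2\,d\xi .$$
This mapping is continuous, and it is affine with linear part $M_i$ on the $i$th of three parallel layers. For any $x,y$, the vector $Tx-Ty$ is a convex combination of the vectors $M_i(x-y)$. So it lies in $\operatorname{conv}L_\theta(x-y)$ and has norm at least $\|x-y\|/2$. By Lemma 2.3(b), $T$ satisfies (3).

*Step 3. $T\notin\mathcal F_\theta$.* Suppose that (5) holds with a nonexpansive $R$. The function $F_i=\langle n_i,R(\cdot)\rangle$ is $1$-Lipschitz. Let $y$ be interior to the $i$th layer, and let $h>0$ be small. Then $T(y+hp_i)-Ty=hr_in_i$. By (5) and the definition of $r_i$,
$$F_i(y+hp_i)-F_i(y)\ge h,\qquad\text{and likewise}\qquad F_i(y)-F_i(y-hp_i)\ge h .$$
The Lipschitz property now gives, for every real $a$,
$$h-\|hp_i-ae_1\|\le F_i(y+ae_1)-F_i(y)\le\|hp_i+ae_1\|-h .$$
Both bounds equal $a\langle p_i,e_1\rangle+O(a^2)$ as $a\to0$. So the derivative of $F_i$ in the direction $e_1$ is $\kappa_is_i$ at every interior point of the layer.

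The line $y+\mathbb Re_1$ consists of such points, and $R$ is Lipschitz. Hence
$$\lim_{a\to\infty}\frac{\langle n_i,R(ae_1)\rangle}{a}=\kappa_is_i,\qquad i=0,1,2 .$$
The case $i=0$ gives $\langle e_2,R(ae_1)\rangle/a\to0$. The cases $i=1,2$ then show that $\langle e_1,R(ae_1)\rangle/a$ tends to both $\kappa_1$ and $\kappa_2$. This is impossible. □

**Theorem 3.4.** *Let $\theta\in(0,1]$, and put*
$$\sigma(\theta)=\begin{cases}\dfrac{(2-\theta)^2}{8(1-\theta)},&0<\theta<2/3,\\[2mm]\theta,&2/3\le\theta\le1 .\end{cases}$$
*Every affine mapping in $\operatorname{conv}\mathcal F_\theta$ belongs to $\mathcal F_{\sigma(\theta)}$. If $\dim H\ge2$, there are two linear members of $\mathcal F_\theta$ whose midpoint belongs to no $\mathcal F_\tau$ with $\tau<\sigma(\theta)$.*

*Proof.* Write $\sigma=\sigma(\theta)$. By Lemma 2.2(a), Theorem 3.3(a) and homogeneity, the first assertion reduces to the inclusion $\operatorname{conv}L_\theta(x)\subset L_\sigma(x)$ for $\|x\|=1$. Let $t\in\operatorname{conv}L_\theta(x)$ and $r=\|t\|$.

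Suppose first that $\theta\ge2/3$, so that $\theta/2\le2\theta-1$. Then $r\ge\theta/2$ or $r\le2\theta-1$. In either case Lemma 2.3 gives $t\in L_\theta(x)$.

Suppose next that $\theta<2/3$, and put $\gamma=\theta^2/(4(1-\theta))$. Then
$$0<\gamma<\frac\theta2<\frac13,\qquad\sigma=\frac{1+\gamma}2<\frac23,\qquad\sigma-\theta=\frac{(2-3\theta)^2}{8(1-\theta)}>0 . \tag{9}$$
If $r\ge\theta/2$ or $r\le\gamma=2\sigma-1$, then $t\in L_\sigma(x)$ by Lemma 2.3. Otherwise $\gamma<r<\theta/2<1-\sigma$. Lemma 2.3(b) gives $\langle t,x\rangle\ge-\gamma$, and so
$$(1-\sigma)\langle t,x\rangle+\sigma r-r^2\ge-(1-\sigma)\gamma+\sigma r-r^2=(r-\gamma)(1-\sigma-r)>0 .$$
This proves the first assertion.

For the second, note that (3) has the following consequence. If a linear member of $\mathcal F_\tau$ has an eigenvalue $-\lambda<0$, then $\tau\ge(1+\lambda)/2$. For $\theta\ge2/3$, it therefore suffices to take both operators equal to $(1-2\theta)I$.

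For $\theta<2/3$, identify a plane in $H$ with $\mathbb C$, and let $T_\pm$ act on it as multiplication by
$$-\gamma\pm\mathrm i\sqrt{\theta^2/4-\gamma^2}.$$
On this plane, $T_\pm$ satisfy (3) with equality, so they factor as in Theorem 3.3(a). Extending both factors by the identity on the orthogonal complement gives $T_\pm\in\mathcal F_\theta$. Their midpoint has the eigenvalue $-\gamma$, so it can belong to $\mathcal F_\tau$ only if $\tau\ge(1+\gamma)/2=\sigma$. □

The convexity question now has a complete answer.

**Corollary 3.5.** *Let $\theta\in[0,1]$. If $\dim H=1$, then $\mathcal F_\theta$ is convex. If $\dim H\ge2$, then:*

(a) *$\mathcal F_\theta$ is convex if and only if $\theta\in\{0,1\}$;*

(b) *the affine members of $\mathcal F_\theta$ form a convex set if and only if $\theta=0$ or $\theta\ge2/3$.*

*Proof.* On $\mathbb R$, the difference quotients of a member of $\mathcal F_\theta$ lie in $[\min\{0,1-2\theta\},1]$. Conversely, a mapping with this property is firmly nonexpansive if $\theta\le1/2$, and $\theta$-averaged if $\theta\ge1/2$. So this convex condition characterizes $\mathcal F_\theta$.

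The classes $\mathcal F_0$ and $\mathcal F_1$ are convex in every dimension. For $0<\theta<1$ we have $1/(2-\theta)>\theta$, so (a) follows from Theorem 3.1. Assertion (b) follows from Theorem 3.4 and (9). □

Finally, we state the result for the variational inequality step of [4, Corollary 3.2], in terms of the original parameters.

**Corollary 3.6.** *Let $\dim H\ge2$ and $N\ge2$. Let $0<\mu_m<2\nu_m$ and $0<\mu\le2\nu$, and let $\varphi_m>0$ with $\sum_m\varphi_m=1$. The following are equivalent.*

(a) *For every nonempty closed convex $C$ and all $\nu_m$-inverse-strongly monotone $A_m:H\to H$, there are a $\nu$-inverse-strongly monotone $A$ and a maximal monotone $B$ with*
$$\sum_{m=1}^N\varphi_mP_C(I-\mu_mA_m)=Res^B_\mu(I-\mu A).$$

(b) $\displaystyle\frac\mu\nu\ge\sum_{m=1}^N\varphi_m\frac{4\nu_m}{4\nu_m-\mu_m}$.

*In particular, (a) fails whenever $\mu\le\nu$, however small the $\mu_m$ are.*

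*Proof.* Apply Theorem 3.1 with $\theta_m=\mu_m/(2\nu_m)$ and $\tau=\mu/(2\nu)$. When (b) fails, take $A_m=\nabla f_m/\mu_m$. □
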